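# STOCHASTIC JUMP INTENSITY, LEVERAGE AND THE LIMITS OF SPOT VOLATILITY FROM OPTIONS

Claude

*Autonomous unpublished manuscript*

We determine, as $T\downarrow0$, how much of the spot variance is left undetermined by exact option prices at all strikes and all maturities in $[T,1]$. The log-price is an Itô semimartingale with bounded characteristics and jump activity at most $r<2$. Its variance is a semimartingale with bounded coefficients and is bounded away from zero. At the pricing date, the jump compensator and the leverage coefficient are Hölder continuous in mean square, with exponents $H$ and $\gamma$ in $(0,1/2]$. Put $\theta=(1-r)/2$ and $L=\ln(1/T)$. The largest gap between the spot variances of two such models with identical option prices has exact order $T^{1/2+H}$ if $H<\theta$. Otherwise it has exact order $(TL)^{1-r/2}$, $T^{1-r/2}$ or $(T/L)^{1-r/2}$, according as $H\wedge\gamma$ is below, at or above $\theta$. The lower bounds rest on an identity by which small changes in two jump intensities imitate a change in variance exactly. For $H<\theta$ we also find the sharp constant at a Kou option surface. For noisy quotes on sufficiently dense strike grids, the four orders are the minimax rates.

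*AMS subject classifications:* Primary 62C20, 91G20; secondary 60G44, 60J76.

*Keywords and phrases:* identification, jump intensity, leverage, minimax rate, options, spot volatility.

## 1. Introduction

Options with a short maturity $T$ nearly reveal the spot variance of the underlying asset. With jumps of finite activity, the at-the-money Black–Scholes implied variance misses it by a term of order $\sqrt T$. Todorov [13] showed that a portfolio replicating the characteristic function of the return does much better. Its bias is $O(T^{1-r/2})$, where $r\le1$ bounds the jump activity.

That estimator applies to general Itô semimartingales. The lower bound in [13], however, is for Lévy processes and concerns only the observation noise. It does not say whether the bias is a defect of the estimator or a limit of the data. Nor does it explain the role of the assumption that the jump compensator and the leverage coefficient are $1/2$-Hölder in mean square.

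We answer both questions for models with bounded coefficients whose variance is a semimartingale bounded away from zero. We give the observer exact prices at all strikes and all maturities in $[T,1]$, and we replace the two Hölder exponents by arbitrary $H,\gamma\in(0,1/2]$. We then find the exact order, logarithms included, of the largest gap between the spot variances of two models that agree on all these prices.

Three conclusions follow.

- **With the exponents of [13], little can be gained.** For $H=\gamma=1/2$, the bias can be reduced by a factor of order $|\ln T|^{1-r/2}$ and no more if $r>0$. It cannot be reduced in order if $r=0$. Longer maturities do not help.
- **Smoothness of the intensity is essential.** A model with constant volatility, fixed jump size distributions and nearly constant intensities can reproduce the prices of a Kou model [9] exactly, while its variance differs by order $T^{1/2+H}$. As $H\downarrow0$, this exponent tends to that of the implied variance.
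- **There is a threshold at $(1-r)/2$.** The order $T^{1-r/2}$ is attainable if and only if $H\wedge\gamma\ge(1-r)/2$. If only the leverage falls below the threshold, the characteristic function portfolio of [13] is suboptimal by a power of $T$, and a truncated second moment is optimal.

Our work is related to three lines of research. The first expands the characteristic function over short horizons. In [14] such an expansion is combined with two maturities to remove bias terms. In [5] the characteristics may be rough, and the expansion there contains a term of order $T^{1/2+H}$ caused by rough jump coefficients. These results describe particular portfolios and do not bound what other methods could achieve.

The second line gives lower bounds for separating volatility from jumps: see [2] for options of fixed maturity in Lévy models and [8] for returns. We borrow from [8] the logarithmically inflated frequency and the perturbation with a flat Fourier transform. Closest in spirit is [10]. It shows, for returns and $r\in(1,2)$, that small jumps which react to the price can reproduce Gaussian variance exactly, and that time regularity of the compensator decides whether a logarithm is gained. The variance hidden in that way has order $T^{1-r/2}$, with $T$ the sampling interval. Our mechanisms act through the drift that compensates the jumps and through the leverage, and below the threshold they hide more.

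The third line builds processes with prescribed marginals from a forward equation; see [6, 7] and, for state-dependent intensities, [3]. We use this approach while keeping quantitative control of the characteristics.

Section 2 presents the identity and the basic example. Section 3 gives the identification limits and Section 4 the minimax risk for noisy quotes. Section 5 contains the proofs.

## 2. Jump Intensities that Imitate Volatility

The pricing date is $0$, the $\sigma$-field $\mathcal F_0$ is trivial, rates and dividends are zero, and the price is $X=e^x$ with $X_0=1$. A *model* is a filtered probability space, with risk-neutral measure $\mathbb Q$, on which for $s\in[0,1]$

$$x_s=\int_0^s\Big(-\frac{V_t}2-\int(e^z-1-z)\nu_t(z)dz\Big)dt+\int_0^s\sqrt{V_t}\,dW_t+\int_0^s\!\!\int z\,\widetilde\mu(dt,dz).\tag{2.1}$$

Here $W$ is a Brownian motion and $\widetilde\mu$ is the jump measure of $x$ minus its compensator $\nu_t(z)\,dt\,dz$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

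The out-of-the-money option price $\kappa_s(k)$ is $\mathbb E(e^k-X_s)^+$ for $k\le0$ and $\mathbb E(X_s-e^k)^+$ for $k>0$. Knowing $\kappa_s(\cdot)$ is the same as knowing the law of $x_s$. For jumps of finite variation we write

$$m_s=\int(e^z-1)\nu_s(z)dz$$

for the expected jump return per unit of time.

For complex $w$, let

$$\widehat f(w)=\int e^{wx}f(x)dx,\qquad D(w)=\frac{w^2-w}2,\qquad\psi_\nu(w)=\int\big(e^{wz}-1-w(e^z-1)\big)\nu(z)dz.$$

The *Lévy model* $(v,\nu)$ has $V\equiv v$ and $\nu_s\equiv\nu$, so that $\mathbb Ee^{wx_s}=e^{s(vD+\psi_\nu)}$. We fix $n(z)=e^{-5|z|}$ and call $(1,n)$ the *Kou model*.

**Theorem 1.** *Let $v>0$, let $\rho\ge0$ be bounded with compact support, and put $\psi=vD+\psi_{n+\rho}$. For $s\in(0,1]$ let $p_s>0$ be a probability density and $E_s$ a real $C^1$ function, both jointly measurable in $(s,x)$. Suppose that $|E_s'|+5|E_s|\le p_s/60$ and*

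$$\widehat p_s(w)=1+\int_0^s\big(\psi(w)\widehat p_t(w)+D(w)\widehat E_t(w)\big)dt,\qquad w\in i\mathbb R.\tag{2.2}$$

*Set $\lambda^\pm(0,\cdot)=1$ and*

$$\lambda^\pm(s,x)=1+30\,\frac{E_s'(x)\pm5E_s(x)}{p_s(x)}.$$

*Then there is a model with $V\equiv v$ and*

$$\nu_s(z)=\rho(z)+\big(\lambda^+(s,x_{s-})1_{\{z>0\}}+\lambda^-(s,x_{s-})1_{\{z<0\}}\big)n(z)\tag{2.3}$$

*in which $x_s$ has density $p_s$ for every $s\in(0,1]$. Its law is equivalent to that of the Lévy model $(v,n+\rho)$.*

Equation (2.2) is the forward equation of a model with local variance $v+E_s/p_s$. The theorem moves this perturbation of the variance into two intensities.

To see why this is cheap, take $E_s=g\,p_s$. The main effect of the new intensities is to add $-g\,p_s'/(2p_s)$ to the drift, through the martingale condition. It is classical that such a drift moves mass like a diffusion with variance $g$; see [12]. The ratio $p_s'/p_s$ is typically of size $s^{-1/2}$. Hence intensity changes of size $s^H$ imitate a variance of size $s^{1/2+H}$.

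**Theorem 2.** *Let $H\in(0,1/2]$, let $\beta$ range over a bounded subset of $\mathbb R$, and put*

$$\delta=\frac{2\beta}{2H+3}\,T^{1/2+H}.$$

*For small $T$ there is a model of the form (2.3), with $\rho=0$ and $V\equiv1-\delta$, whose option prices equal those of the Kou model at all strikes and all maturities in $[T,1]$. As $T\downarrow0$, we have $\sup_{s,x}|\lambda^\pm(s,x)-1|\to0$ and, uniformly in $s\le1$ and $\beta$,*

$$\Big\|\max_\pm|\lambda^\pm(s,x_{s-})-1|\Big\|_2\le(30+o(1))|\beta|s^H,\qquad\|m_s-m_0\|_2\le\big(\tfrac12+o(1)\big)|\beta|s^H.\tag{2.4}$$

By the last assertion of Theorem 1, the log-price may be a Lévy process under the statistical measure. The whole effect is then due to a time-varying jump risk premium.

## 3. The Identification Limit

### 3.1. Assumptions

Fix $R\ge3$, $r\in[0,2)$ and $H,\gamma\in(0,1/2]$. Write $[\nu]_r=\int|z|^re^{3|z|}|\nu(z)|dz$. Let $\mathcal M$ be the class of models that satisfy the following for all $s\in[0,1]$.

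**A1.** *We have $R^{-1}\le V_s\le R$ and*

$$V_s=V_0+\int_0^sb_tdt+\int_0^s\eta_tdW_t+N_s,$$

*where $|b_s|+|\eta_s|\le R$ and $N$ is a martingale with $\langle N,W\rangle=0$ and $\mathbb EN_s^2\le Rs$.*

**A2.** $[\nu_s]_r\le R$.

**A3.** $\big\|[\nu_s-\nu_0]_{r\vee1}\big\|_2\le Rs^H$ *and* $\|\eta_s-\eta_0\|_2\le Rs^\gamma$.

We call $\eta$ the leverage coefficient. The martingale $N$ may jump together with the price. As in [13], smoothness is required only at the pricing date.

For $r\le1$ and $H=\gamma=1/2$, these conditions are a bounded-coefficient version of assumptions A1–A3 of [13]. Our examples for that case have constant volatility and also satisfy those assumptions as stated there, with constants independent of $T$. Rough volatility and the endpoints $H=0$ and $\gamma=0$ are not treated here.

### 3.2. Two Option Portfolios

The first portfolio is that of [13]:

$$CF_T(u)=-\frac2{Tu^2}\ln\big|\mathbb Ee^{iux_T}\big|.$$

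For the second, fix a smooth even function $f_0$ with $f_0(y)=y^2$ for $|y|\le1$, $f_0'(y)=0$ for $|y|\ge2$, and $|f_0'(y)|\le2|y|$. Put

$$TV_T=\frac{h_T^2}T\,\mathbb Ef_0(x_T/h_T),\qquad h_T=6\sqrt{RTL},\qquad L=\ln(1/T).$$

This is a variant of the preliminary estimator in [13], which goes back to [11]. It differs in being exactly quadratic near zero.

### 3.3. The Exact Order

For a set $\mathcal S$ of maturities, let $\mathcal A(\mathcal S)$ be the supremum of $|V_0-V_0'|$ over pairs of models in $\mathcal M$ with $\kappa_s(k)=\kappa'_s(k)$ for all $k\in\mathbb R$ and $s\in\mathcal S$. With $\theta=(1-r)/2$, define

$$\omega_T=\begin{cases}T^{1/2+H}&\text{(a) if }H<\theta,\\ (TL)^{1-r/2}&\text{(b) if }\gamma<\theta\le H,\\ T^{1-r/2}&\text{(c) if }H\wedge\gamma=\theta,\\ (T/L)^{1-r/2}&\text{(d) if }H\wedge\gamma>\theta.\end{cases}\tag{3.1}$$

**Theorem 3.** *There are $c,C>0$, depending only on $R,r,H,\gamma$, such that for small $T$*

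$$c\,\omega_T\le\mathcal A([T,1])\le\mathcal A(\{T\})\le C\omega_T.$$

*Uniformly over $\mathcal M$, the spot variance $V_0$ is recovered with error $O(\omega_T)$ by*

- *$TV_T$ in cases (a) and (b);*
- *$CF_T(T^{-1/2})$ in case (c);*
- *$CF_T(\iota\sqrt{L/T})$ in case (d), for any small enough constant $\iota>0$.*

*In case (b), for each fixed $\bar u>0$, the worst-case error of $CF_T(\bar u/\sqrt T)$ is at least of order $T^{1/2+\gamma}$, already over models without jumps.*

The setting of [13] falls in case (c) if $r=0$ and in case (d) if $r>0$.

The logarithm changes sides between (b) and (d). When the leverage is regular, only jumps as small as $\sqrt{T/L}$ can be confused with diffusion. When it is irregular, a martingale variance driven by $W$ can imitate jumps as large as a multiple of $\sqrt{TL}$. Jumps of size $h$ can carry variance of order $h^{2-r}$ under A2, which gives the two rates.

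### 3.4. The Exact Constant

In case (a) the leading term depends on the jumps only through $m$. Let $\mathcal V_T$ be the set of values $V_0$ of the models in $\mathcal M$ that have the option prices of the Kou model at all maturities in $[T,1]$ and satisfy

$$\|m_s-m_0\|_2\le\Lambda s^H,\qquad s\le1.\tag{3.2}$$

**Theorem 4.** *Suppose $H<\theta$ and $0<\Lambda\le R/61$. Then, in Hausdorff distance as $T\downarrow0$,*

$$\frac{\mathcal V_T-1}{T^{1/2+H}}\longrightarrow\Big[-\frac{4\Lambda}{2H+3},\ \frac{4\Lambda}{2H+3}\Big].$$

*The limit is the same if only maturity $T$ is matched, or if only models with constant volatility are admitted.*

## 4. Minimax Risk with Noisy Options

Suppose we observe $\kappa_T(k_j)+\epsilon_j$ on a finite deterministic grid $k_1<k_2<\cdots$. The range of the grid contains $[-1,1]$, and its mesh is at most $\overline\Delta\asymp T^\alpha$ with $\alpha>1/2$. The errors are independent and centered, with $\mathbb E\epsilon_j^2\le R(\kappa_T(k_j)\vee T)^2$. Their law depends on the model only through $\kappa_T$. This includes the Gaussian errors used for the lower bound in [13].

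**Theorem 5.** *In this setting, for small $T$,*

$$c\,\omega_T\le\inf_{\widehat V}\sup_{\mathcal M}\|\widehat V-V_0\|_2\le C\Big(\omega_T\vee\frac{\sqrt{\overline\Delta}}{T^{1/4}}\Big),$$

*with $c,C>0$ independent of $T$. In particular, the minimax risk has exact order $\omega_T$ when*

$$\alpha>\big(\tfrac52-r\big)\wedge\big(\tfrac32+2H\big).$$

*The lower bound remains valid if $\widehat V$ may also use the exact prices at all strikes and all maturities in $[T,1]$.*

The central limit theorem of [13] has rate $\sqrt{\overline\Delta}/T^{1/4}$ and requires $\alpha<5/2-r$. Theorem 5 shows that no estimator keeps this rate uniformly when $\alpha>5/2-r$. If $H<\theta$, the rate is already lost when $\alpha>3/2+2H$.

## 5. Proofs

Throughout, $T$ is small. The constants $c,C>0$ may change between occurrences. They do not depend on $T$, $s$ or the model.

### 5.1. Notation and Auxiliary Results

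We have $[n]_r=2^{-r}\Gamma(r+1)\le1$ for $0\le r\le2$. The law with transform $e^{s\psi_n}$ is compound Poisson with rate $2/5$, shifted by $-s/60$. It consists of an atom of mass $e^{-2s/5}$ at $-s/60$ and a density $j_s$, which is a mixture of translates of $n$. Hence, for $s\le1$,

$$j_s\ge c\,s\,n,\qquad j_s(x+y)\le e^{5|y|}j_s(x).\tag{5.1}$$

Define $q=(\frac12+H\wedge\gamma)\wedge(1-\frac r4)$ if $r\le1$, and $q=\frac12\wedge(1-\frac r2+H)$ if $r>1$.

**Lemma 1.** *The following hold uniformly over $\mathcal M$.*

*(i) If $r\le1$ and (3.2) holds, as it always does with $\Lambda=R$, then*

$$|TV_T-V_0|\le\Big(\frac{4\sqrt{V_0}}{2H+3}+C\sqrt{h_T}\Big)\Lambda T^{1/2+H}+C(TL)^{1-r/2}.$$

*(ii) If $u=\ell/\sqrt T$ with $1\le\ell\le\sqrt L$ and $e^{R\ell^2}T^q\to0$, then $|\mathbb Ee^{iux_T}|\ge\frac12e^{-R\ell^2/2}$ and*

$$|CF_T(u)-V_0|\le C\big(u^{r-2}+e^{R\ell^2}T^q\big).$$

*Proof.* By A1, $\|V_s-V_0\|_2\le C\sqrt s$ and $|\mathbb EV_s-V_0|\le Rs$. For $r\le1$ write $x_s=\sigma W_s+y_s+J_s$, where $\sigma=\sqrt{V_0}$, $J_s$ is the sum of the jumps, and

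$$y_s=\int_0^s(\sqrt{V_t}-\sigma)dW_t-\int_0^s(V_t/2+m_t)dt.$$

By A1, A2 and the subadditivity of $1\wedge|\cdot|$, for every $u>0$,

$$\|y_s\|_2\le Cs,\qquad\mathbb E|J_s|\le Cs,\qquad\mathbb E(1\wedge|uJ_s|)\le Rsu^r.\tag{5.2}$$

(i) Put $h=h_T$ and $f=h^2f_0(\cdot/h)$. Itô's formula gives

$$TV_T=\frac1T\int_0^T\mathbb E\Big[\tfrac12f''(x_s)V_s-f'(x_s)\big(\tfrac12V_s+m_s\big)+\int\big(f(x_s+z)-f(x_s)\big)\nu_s(z)dz\Big]ds.$$

The exponential inequality for continuous martingales and (5.2) give

$$\mathbb Q(|x_s|>h)\le2e^{-h^2/(18RT)}+\mathbb Q(|J_s|>h/3)\le Ch^{2-r}.$$

So the first term has expectation $V_0+O(h^{2-r})$. The third term is $O(h^{2-r})$, because $|f(x+z)-f(x)|\le Ch^2(1\wedge|z|/h)$.

For the second term, the difference $f'(x_s)-f'(\sigma W_s)$ is bounded in absolute value by $C(h\wedge|y_s+J_s|)$. Its $L^1$ norm is therefore $O(T)$ and its $L^2$ norm is $O(\sqrt{hT})$. Moreover $\mathbb Ef'(\sigma W_s)=0$ and $\|f'(\sigma W_s)\|_2\le2\sigma\sqrt s$. Separating $V_0/2+m_0$ from its increment gives

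$$\big|\mathbb E\big[f'(x_s)(\tfrac12V_s+m_s)\big]\big|\le CT+\big(2\sigma\sqrt s+C\sqrt{hT}\big)\Lambda s^H.$$

Integration over $s$ proves (i).

(ii) Let $\Psi_s=V_sD(iu)+\psi_{\nu_s}(iu)$. Itô's formula and variation of constants give

$$e^{-T\Psi_0}\,\mathbb Ee^{iux_T}=1+\int_0^Te^{-s\Psi_0}\,\mathbb E\big[e^{iux_s}(\Psi_s-\Psi_0)\big]ds.\tag{5.3}$$

For signed $\nu$ and $u\ge1$,

$$|\psi_\nu(iu)|\le Cu^{r\vee1}[\nu]_{r\vee1},\qquad|\Re\psi_\nu(iu)|\le2u^r[\nu]_r,\qquad[\nu]_{r\vee1}\le[\nu]_r.$$

Thus $|e^{-s\Psi_0}|\le Ce^{R\ell^2/2}$. By A3, the variation of $\nu$ contributes at most $Ce^{R\ell^2/2}u^{r\vee1}T^{1+H}\le Ce^{R\ell^2}T^q$ to (5.3). If $r>1$, the variation of $V$ contributes at most $Ce^{R\ell^2/2}\ell^2\sqrt T$, and (5.3) equals $1+O(e^{R\ell^2}T^q)$.

Now let $r\le1$. By (5.2), $\|e^{iux_s}-e^{iu\sigma W_s}\|_2\le C\ell T^{1/2-r/4}$. The variable $e^{iu\sigma W_s}$ is a constant plus a stochastic integral with respect to $W$, so it is orthogonal to $N_s$. Also $\|\int_0^s(\eta_t-\eta_0)dW_t\|_2\le Rs^{1/2+\gamma}$. Hence

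$$\mathbb E\big[e^{iux_s}(V_s-V_0)\big]=i\eta_0\sigma us\,e^{-u^2V_0s/2}+O\big(T^{1/2+\gamma}+\ell T^{1-r/4}\big).$$

Since $e^{-s\Psi_0-u^2V_0s/2}=1+O(uT)$ and $D(iu)=-u^2/2+O(u)$, (5.3) equals

$$1-\tfrac i4\eta_0\sigma\ell^3\sqrt T+O(e^{R\ell^2}T^q).$$

The middle term is imaginary and changes the modulus by $O(\ell^6T)$.

For every $r$, then, (5.3) has modulus $1+O(e^{R\ell^2}T^q)$. Both claims follow from $\Re\Psi_0=-u^2V_0/2+O(u^r)$. ∎

Let $\phi_s$ be the $N(-s/2,s)$ density, so that $\widehat\phi_s=e^{sD}$. For an entire function $\Phi$ and $s\in[T/2,1]$, put $B_s=4\sqrt{L/s}$ and

$$|\Phi|_{s,B}=\sup_{|\xi|\le B,\ u\in\mathbb R}|\Phi(\xi+iu)|\,e^{-sD(\xi)+su^2/8},\qquad|\Phi|_s=|\Phi|_{s,B_s}\wedge T^{-2}|\Phi|_{s,6}.$$

**Lemma 2.** *Let $\Phi$ be entire and real on $\mathbb R$, with $|\Phi|_s<\infty$. Let $\Pi_s$ be the law with transform $e^{s\psi_{n+\rho}}$, where $\rho\ge0$ is bounded with compact support. Then $\Phi\widehat\Pi_s=\widehat f$ on $i\mathbb R$ for a real $C^1$ function $f$ with*

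$$|f|+\sqrt s\,|f'|\le C\sqrt L\,|\Phi|_s\;\phi_s*\Pi_s,$$

*where $C$ is an absolute constant.*

*Proof.* Let $B\in\{B_s,6\}$ attain the minimum defining $|\Phi|_s$. By Cauchy's theorem,

$$f^\circ(x)=\frac1{2\pi}\int e^{-(\xi+iu)x}\Phi(\xi+iu)du$$

does not depend on $\xi\in[-B,B]$. With $y=x+s/2$, it follows that

$$|f^\circ(x)|+\sqrt s\,|(f^\circ)'(x)|\le C\sqrt L\,|\Phi|_{s,B}\,s^{-1/2}e^{s\xi^2/2-\xi y}.$$

If $B=B_s$ and $|y|\le sB$, take $\xi=y/s$. In all other cases take $\xi=B\operatorname{sgn}y$. For $B=B_s$ the exponent is then at most $-sB^2/4-B|y|/4\le-4L-6|y|$. For $B=6$ it is at most $18-6|y|$. Since $T^2s^{-1/2}\le Cs$, we obtain in every case

$$|f^\circ(x)|+\sqrt s\,|(f^\circ)'(x)|\le C\sqrt L\,|\Phi|_s\big(\phi_s(x)+se^{-6|x|}\big).$$

Put $f=f^\circ*\Pi_s$. If $\rho=0$, then (5.1) gives

$$se^{-6|\cdot|}*\Pi_s\le Cj_s\le C\phi_s*j_s\le C\phi_s*\Pi_s.$$

A further convolution with the law whose transform is $e^{s\psi_\rho}$ preserves the inequality between the outer terms. ∎

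### 5.2. Proof of Theorem 1

The Lévy model $(v,n+\rho)$ has finite activity. Passing to (2.3) multiplies its compensator by a predictable factor in $[1/2,3/2]$ and changes its drift by a bounded amount. Since $v>0$, Girsanov's theorem gives an equivalent measure under which (2.1) and (2.3) hold.

The generator of the new model is the Lévy generator plus

$$\mathcal B_s\varphi(x)=\int\big(\varphi(x+z)-\varphi(x)-(e^z-1)\varphi'(x)\big)\big(\lambda^{\operatorname{sgn}z}(s,x)-1\big)n(z)dz.$$

Put $\bar n(z)=n(z)\operatorname{sgn}z$. Direct integration gives

$$\psi_n(w)=\frac{10}{25-w^2}-\frac25-\frac w{60},\qquad\psi_{\bar n}(w)=\frac{2w}{25-w^2}-\frac w{12}.$$

The poles cancel in the combination

$$30\big(5\psi_{\bar n}(w)-w\psi_n(w)\big)=D(w).$$

Let $\varphi(x)=e^{wx}$ with $w\in i\mathbb R$. Both $E_s$ and $E_s'$ are integrable, so $\widehat{E_s'}=-w\widehat E_s$. Therefore

$$\int p_s\,\mathcal B_s\varphi=30\big(\widehat{E_s'}\,\psi_n+5\widehat E_s\,\psi_{\bar n}\big)=D\widehat E_s.$$

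Let $\pi_s$ be the law of $x_s$ minus $p_s(x)dx$. By Itô's formula and (2.2),

$$\pi_s(\varphi)=\int_0^s\big(\psi(w)\pi_t(\varphi)+\pi_t(\mathcal B_t\varphi)\big)dt.$$

Solving this linear equation gives

$$\pi_s(\varphi)=\int_0^s\pi_t(\mathcal B_tP_{s-t}\varphi)dt,$$

where $(P_t)$ is the semigroup of the Lévy model. By Fourier inversion, this identity extends to Schwartz functions $\varphi$.

The Gaussian component gives $\|(P_t\varphi)'\|_\infty\le(vt)^{-1/2}\|\varphi\|_\infty$. Hence the total variation norms, which are at most $2$, satisfy

$$\|\pi_s\|\le C(v)\int_0^s(s-t)^{-1/2}\|\pi_t\|dt.$$

One iteration and Gronwall's lemma give $\pi_s=0$. ∎

### 5.3. Proof of Theorem 2

Let $g(s)=\beta s^{1/2+H}$ for $s\le T$ and $g(s)=\delta$ for $s>T$. Put $A_s=(1-\delta)s+\int_0^sg(t)dt$. Then $A_s=s$ for $s\ge T$, and $A_s/s\to1$ uniformly.

Let $p_s$ be the density with transform $\exp(A_sD+s\psi_n)$. For $s\ge T$ this is the marginal density of the Kou model. Equation (2.2) holds with $v=1-\delta$, $\rho=0$ and $E_s=g(s)p_s$. We claim that

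$$\int\frac{(p_s')^2}{p_s}\le\frac1{A_s},\qquad\sup_x\frac{|p_s'(x)|}{p_s(x)}\le C\sqrt{\frac{\ln(e/s)}s}.\tag{5.4}$$

Since $p_s$ is a mixture of Gaussian densities with variance $A_s$, the first bound follows from the Cauchy–Schwarz inequality.

For the second, split $p_s=p_s^0+p_s^1$ according to whether no jump or at least one jump has occurred. By (5.1), $|(p_s^1)'|\le5p_s^1$ and $p_s^1\ge csn$. Put $y=|x+s/60+A_s/2|/\sqrt{A_s}$, so that $|(p_s^0)'|=y\,p_s^0/\sqrt{A_s}$. This suffices when $y^2\le8\ln(e/s)$. Otherwise,

$$|(p_s^0)'(x)|\le Cs^{-1}ye^{-y^2/2}\le Cs\,ye^{-y^2/4}\le Cs\,n(x)\le Cp_s(x).$$

This proves (5.4).

Now $\lambda^\pm-1=30g(s)(p_s'/p_s\pm5)$. By the second bound in (5.4), this is $O(T^H\sqrt L)$ uniformly, so Theorem 1 applies. Integrating (2.3) against $e^z-1$ gives

$$m_s-m_0=\frac{g(s)}2\Big(\frac{p_s'}{p_s}(x_{s-})+25\Big).$$

Treating $s\le T$ and $s>T$ separately, we have $|g(s)|(A_s^{-1/2}+25)\le(1+o(1))|\beta|s^H$. Since $x_{s-}$ has density $p_s$, the first bound in (5.4) yields (2.4). ∎

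### 5.4. Proof of Theorem 3

*Upper bounds.* Two models with the same $\kappa_T$ have the same $TV_T$ and $CF_T$, so it suffices to bound the errors of these portfolios. In cases (a) and (b) we have $r<1$, and Lemma 1(i) applies. In case (c) we have $q=1-r/2$, and we use Lemma 1(ii) with $\ell=1$. In case (d) we have $r>0$ and $q>1-r/2$. There we take $\ell=\iota\sqrt L$ with $R\iota^2<q-(1-r/2)$.

*The lower bound for $H\le\theta$.* For a small fixed $\beta>0$, the model of Theorem 2 and the Kou model belong to $\mathcal M$. Hence $\mathcal A([T,1])\ge cT^{1/2+H}$. This settles case (a), and case (c) when $H=\theta$.

In the remaining cases we first match two models approximately and then remove the discrepancy with Theorem 1. The next lemma performs the second step.

Let $K$ be smooth, real and supported in $[-1,1]$, and let $\delta\in(0,1/2)$. Put

$$\rho=\frac\delta2(K''+K'),\qquad\vartheta=\widehat K-1,\qquad\chi_s=(2s/T-1)^+\wedge1.$$

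Let $Y$ be the log-price in a model of $\mathcal M$ without jumps, with variance $V$ and $V_0=1$. All these objects may depend on $T$. With $\Upsilon_s(w)=\mathbb Ee^{wY_s}$, define

$$F_s=(1-\chi_s)e^{sD(1+\delta\vartheta)}+\chi_s\Upsilon_s,$$

$$G_s=\chi_s'\,\frac{\Upsilon_s-e^{sD(1+\delta\vartheta)}}D+\chi_s\Big(\mathbb E[V_se^{wY_s}]-(1+\delta\vartheta)\Upsilon_s\Big).$$

Both functions are entire, because the numerator in $G_s$ vanishes at $w=0$ and $w=1$. Note that $s\chi_s'\le2$.

**Lemma 3.** *Suppose that $[\rho]_r\le1$ and*

$$\sup_{T/2\le s\le1}\Big(|F_s-e^{sD}|_s+T^{-1}|G_s|_s\Big)=o(L^{-1/2}).\tag{5.5}$$

*Then $\mathcal A([T,1])\ge\delta$ for small $T$.*

*Proof.* Let $\rho_\pm$ be the positive and negative parts of $\rho$. The first model is $Y$ plus an independent Lévy process with exponent $\psi_{n+\rho_-}$ and marginals $\Pi_s$. It belongs to $\mathcal M$ and has spot variance $1$.

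Integration by parts gives $\psi_\rho=\delta D\widehat K$. So the Lévy model $(1-\delta,n+\rho_+)$ has exponent

$$\psi=D(1+\delta\vartheta)+\psi_{n+\rho_-}.$$

Thus $\widehat p_s=F_s\widehat\Pi_s$ is the transform of a mixture of the marginals of this Lévy model and of the first model. For $s\ge T$ the mixture is the marginal of the first model.

Since $\partial_s\Upsilon_s=D\,\mathbb E[V_se^{wY_s}]$, equation (2.2) holds with $\widehat E_s=G_s\widehat\Pi_s$. For $s<T/2$ we have $p_s>0$ and $E_s=0$. For $s\ge T/2$, Lemma 2 and (5.5) give

$$p_s\ge\tfrac12\,\phi_s*\Pi_s,\qquad|E_s|+|E_s'|\le o(T)s^{-1/2}p_s\le o(1)\sqrt s\,p_s.$$

Theorem 1 now gives a second model with $V\equiv1-\delta$, marginals $p_s$, and $|\lambda^\pm-1|\le o(1)\sqrt s$. It also belongs to $\mathcal M$. ∎

*The lower bound in case (d).* Take $Y_s=W_s-s/2$, so that $\Upsilon_s=e^{sD}$. Let $K_0$ be a real even Schwartz function with $\widehat K_0(iu)=1$ for $|u|\le1$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Put

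$$h=\tfrac18\sqrt{T/L},\qquad K(z)=h^{-1}K_0(z/h)\zeta(z),\qquad\delta=c_0h^{2-r}.$$

Then $[\rho]_r\le C\delta h^{r-2}\le1$ for a small constant $c_0$.

Let $w=\xi+iu$ with $|\xi|\le6$. We have

$$\widehat K(w)=\int e^{iuhy}K_0(y)\,e^{\xi hy}\zeta(hy)\,dy,$$

so $|\vartheta(w)|\le C$. If $|u|\le1/h$, then $\int y^je^{iuhy}K_0(y)dy$ equals $1$ for $j=0$ and $0$ for $j\ge1$. Expanding $z\mapsto e^{\xi z}\zeta(z)$ to order seven at zero then gives $|\vartheta(w)|\le Ch^8\le CT^4$. If $|u|>1/h$ and $s\ge T/2$, then $e^{-su^2/8}\le T^4$.

Use $|e^a-1|\le|a|e^{|a|}$ with $a=s\delta D\vartheta$, together with $s|D(w)|\le C(1+su^2)$ and $\delta\to0$. This gives

$$|F_s(w)-e^{sD(w)}|+|G_s(w)|\le C|\vartheta(w)|e^{-su^2/4}\le CT^4e^{-su^2/8}.$$

So the left side of (5.5) is $O(T)$, and Lemma 3 gives the bound.

*The lower bound for $\gamma\le\theta$.* This covers case (b) and the rest of case (c). Here $\theta>0$. If $\gamma=\theta$, put $\ell=1$. If $\gamma<\theta$, put $\ell=\iota\sqrt L$, where $\iota>0$ satisfies $24\iota<\theta$ and $4\iota^2<\theta-\gamma$.

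Now let $K_0$ be a smooth even probability density supported in $[-1,1]$. Set

$$h=\ell\sqrt T,\quad K(z)=h^{-1}K_0(z/h),\quad\delta=c_0h^{2-r},\quad M^*=4e^{24\ell\sqrt L},\quad\varepsilon=\delta M^*.$$

Again $[\rho]_r\le1$ for small $c_0$. The choice of $\ell$ ensures that

$$T^2\le\varepsilon,\qquad\varepsilon^2L^2=o(T).\tag{5.6}$$

*Step 1: the variance process.* Let $\tau=T/4$ and $\mathcal E_t(w)=\exp(wW_t-w^2t/2)$. For $a\in\{\tau/2,\tau\}$ define the martingales

$$Z_t^a=\int K(y)\,\mathcal E_{t\wedge a}(y/a)\,dy,\qquad\overline M=2Z^{\tau/2}-Z^\tau-1.$$

We have $\mathbb E[\mathcal E_\tau(w)Z^a_t]=\widehat K(w(t\wedge a)/a)$. For $s\ge\tau$, the integral of this expression over $t\in[0,s]$ is

$$s\widehat K(w)-a\int_0^1\big(\widehat K(w)-\widehat K(wt)\big)dt.$$

The weights in $\overline M$ cancel the term proportional to $a$. Therefore

$$\mathbb E[\mathcal E_\tau(w)\overline M_s]=\vartheta(w),\qquad\int_0^s\mathbb E[\mathcal E_\tau(w)\overline M_t]dt=s\vartheta(w),\qquad s\ge\tau.\tag{5.7}$$

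Let $M$ be $\overline M$ stopped at $S=\inf\{t:|W_t|\ge3\sqrt{TL}\}$. Then $|M|\le M^*$. Put

$$V=1+\delta M,\qquad Y_s=\int_0^s\sqrt{V_t}\,dW_t-\frac12\int_0^sV_tdt.$$

The process $V$ is a martingale with $V_0=1$ and $|V-1|\le\varepsilon$, and it is constant after $\tau$.

Since $K$ is even, the integrand of $Z^a$ with respect to $W$ equals

$$1_{\{t<a\}}\int K(y)\,\frac ya\,\big(\mathcal E_t(y/a)-1\big)dy.$$

Hence $\eta_0=0$ and $|\eta_t|\le C\varepsilon h/T=o(1)$. For $|y|\le h$ and $t\le a$,

$$\|\mathcal E_t(y/a)-1\|_2^2=e^{y^2t/a^2}-1\le64h^2T^{-2}e^{8\ell^2}t.$$

It follows that

$$\|\eta_t\|_2\le C\delta h^2T^{-2}e^{4\ell^2}\sqrt t\,1_{\{t<\tau\}}\le Cc_0\,\ell^{4-r}e^{4\ell^2}T^{\theta-\gamma}\,t^\gamma\le Rt^\gamma$$

for small $c_0$. So this model belongs to $\mathcal M$.

*Step 2: comparison with (5.7).* Fix $s\in[T/2,1]$ and $w=\xi+iu$ with $|\xi|\le B_s$. Write

$$Q=L+su^2,\qquad\Xi=\exp(su^2/4+C\varepsilon Q),$$

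where the constant in $\Xi$ may grow from line to line. We have $s|w|^2+s|D|\le CQ$ and $\tau\le s/2$. Also $|\xi|h\le6\ell\sqrt L$, so $|\vartheta|\le M^*$. Define

$$U=\exp\Big(w\int_0^\tau\sqrt{V_t}\,dW_t-\frac{w^2}2\int_0^\tau V_tdt\Big).$$

Then $\mathbb EU=1$ and $\mathbb E|U|\le e^{(1+\varepsilon)u^2\tau/2}\le\Xi$. We claim that, for all $t$,

$$\big|\mathbb E[UM_t]-\mathbb E[\mathcal E_\tau(w)\overline M_t]\big|\le CM^*\varepsilon Q\,\Xi.\tag{5.8}$$

Let $\mathbb Q^\xi$ have density $\mathcal E_\tau(\xi)$. Under it, $W^\xi_t=W_t-\xi t$ is a Brownian motion on $[0,\tau]$. Write $U=\mathcal E_\tau(w)e^\Theta$, where

$$\Theta=w\int_0^\tau(\sqrt{V_t}-1)dW_t-\frac{w^2}2\int_0^\tau(V_t-1)dt.$$

Since $|\mathcal E_\tau(w)|=e^{u^2\tau/2}\mathcal E_\tau(\xi)$, the left side of (5.8) is at most

$$e^{su^2/4}\Big(M^*\,\mathbb E^\xi|e^\Theta-1|+\mathbb E^\xi|M_t-\overline M_t|\Big).$$

For the first expectation, use

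$$|\Theta|\le|w|\,\Big|\int_0^\tau(\sqrt{V_t}-1)dW^\xi_t\Big|+C\varepsilon Q.$$

The integral has quadratic variation at most $\varepsilon^2\tau$, so it is sub-Gaussian with this variance parameter. By the Cauchy–Schwarz inequality,

$$\mathbb E^\xi|e^\Theta-1|\le\mathbb E^\xi\big[|\Theta|e^{|\Theta|}\big]\le C\varepsilon Qe^{C\varepsilon Q}.$$

For the second expectation, $M=\overline M$ on $\{S\ge\tau\}$. Since $|\xi|\tau\le\sqrt{2TL}$,

$$\mathbb Q^\xi(S<\tau)\le2e^{-2(3-\sqrt2)^2L}\le2T^4.$$

The $L^2(\mathbb Q^\xi)$ norm of $Z_t^a$ is at most $e^{|\xi|h+4\ell^2}\le M^*$. Hence $\mathbb E^\xi|M_t-\overline M_t|\le CM^*T^2$. Together with (5.6), this proves (5.8).

*Step 3: verification of (5.5).* Put $I_s=\int_0^sM_tdt$. By (5.7) and (5.8),

$$\delta\big|\mathbb E[UM_s]-\vartheta\big|+\frac\delta s\big|\mathbb E[UI_s]-s\vartheta\big|\le C\varepsilon^2Q\,\Xi.\tag{5.9}$$

Because $V$ is constant after $\tau$, we have $\mathbb E[e^{wY_s}\mid\mathcal F_\tau]=e^{sD}Ue^{\delta DI_s}$. Therefore

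$$e^{-sD}G_s=\chi_s'\,\frac{\mathbb E[Ue^{\delta DI_s}]-e^{s\delta D\vartheta}}D+\chi_s\,\delta\,\mathbb E\big[Ue^{\delta DI_s}(M_s-\vartheta)\big].$$

The exponents $\delta DI_s$ and $s\delta D\vartheta$ have modulus at most $\varepsilon s|D|\le C\varepsilon Q$. Expanding both exponentials to first order, the fraction equals

$$\delta\big(\mathbb E[UI_s]-s\vartheta\big)+O\big(\varepsilon^2s^2|D|\,\Xi\big).$$

In the last term, replacing the exponential by $1$ costs $O(\varepsilon^2Q\,\Xi)$. With (5.9) and $s\chi_s'\le2$, we get $|e^{-sD}G_s|\le C\varepsilon^2Q\,\Xi$. The same bound on the exponents gives $|e^{-sD}F_s-1|\le C\varepsilon Q\,\Xi$.

Finally, $|e^{sD(w)}|=e^{sD(\xi)-su^2/2}$, and $Q\,\Xi\,e^{-3su^2/8}\le CL$ because $\varepsilon L\to0$. Thus

$$|G_s|_s\le C\varepsilon^2L,\qquad|F_s-e^{sD}|_s\le C\varepsilon L.$$

By (5.6), condition (5.5) holds. Lemma 3 gives $\mathcal A([T,1])\ge c_0(\ell^2T)^{1-r/2}$, as required.

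*The error of $CF_T$ in case (b).* Construct $Y$ as above with $r$ replaced by $1-2\gamma$, so that $\ell=1$ and $\delta=c_0T^{1/2+\gamma}$. This model has no jumps, so it belongs to $\mathcal M$ for the original $r$ too.

At $s=T$ and $w=i\bar u/\sqrt T$, Step 3 gives

$$e^{-TD}\Upsilon_T=1+\delta TD\vartheta+o(T),\qquad\vartheta=\int(\cos(\bar uy)-1)K_0(y)dy<0.$$

Hence $CF_T(\bar u/\sqrt T)-V_0=\delta\vartheta+o(T)$. ∎

### 5.5. Proof of Theorem 4

Consider a model in $\mathcal M$ that satisfies (3.2) and has the Kou prices at maturity $T$. Apply Lemma 1(i) to it, and to the Kou model with $\Lambda=0$. Since $H<\theta$, the term $(TL)^{1-r/2}$ is negligible, and

$$|V_0-1|\le\Big(\frac{4\Lambda\sqrt{V_0}}{2H+3}+o(1)\Big)T^{1/2+H}$$

uniformly. In particular $V_0\to1$, so $\sqrt{V_0}$ may be replaced by $1$.

Conversely, fix $\Lambda'\in(0,\Lambda)$ and let $|\beta|\le2\Lambda'$. By (2.4) and $61\Lambda\le R$, the models of Theorem 2 belong to $\mathcal M$ and satisfy (3.2) for small $T$. They have constant volatility. Their values of $(V_0-1)/T^{1/2+H}$ fill the interval with endpoints $\pm4\Lambda'/(2H+3)$. Letting $\Lambda'\uparrow\Lambda$ proves all the assertions. ∎

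### 5.6. Proof of Theorem 5

Two models with the same prices at all maturities in $[T,1]$ give the data the same law. Hence $\|\widehat V-V_0\|_2+\|\widehat V-V_0'\|_2\ge|V_0-V_0'|$, and the lower bound follows from Theorem 3.

For the upper bound, A1 and A2 give $d\langle X\rangle_s\le CX_{s-}^2ds$. So $X$ is a martingale with $\mathbb E(X_T-1)^2\le CT$. The function $\kappa_T$ is unimodal, with

$$\kappa_T\le C\sqrt T,\qquad\int e^k\kappa_T(k)dk=\tfrac12\mathbb E(X_T-1)^2\le CT.$$

Let $f$ be smooth with $f'$ supported in $[-1,1]$, and put $\varpi(k)=e^{-k}(f''-f')(k)$. The spanning formula of [4] states that

$$\mathbb Ef(x_T)=f(0)+\int\varpi(k)\kappa_T(k)dk.$$

We estimate this by

$$\mathcal P(f)=f(0)+\sum_j\varpi(k_j)\big(\kappa_T(k_j)+\epsilon_j\big)(k_{j+1}-k_j).$$

Suppose $|\varpi|\le C\ell^2/T$ and $|\varpi'|\le C\ell^3/T^{3/2}$ for some $\ell\ge1$. The bias of $\mathcal P(f)$ is at most $\overline\Delta$ times the total variation of $\varpi\kappa_T$, hence at most $C\ell^3\overline\Delta/\sqrt T$. Its variance is at most

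$$C\ell^4T^{-2}\,\overline\Delta\sum_{|k_j|\le1}(\kappa_T(k_j)\vee T)^2(k_{j+1}-k_j)\le C\ell^4\overline\Delta/\sqrt T.$$

With $e_T=\sqrt{\overline\Delta}/T^{1/4}$, we conclude that $\|\mathcal P(f)-\mathbb Ef(x_T)\|_2\le C\ell^3e_T$.

In cases (a) and (b), take $f=T^{-1}h_T^2f_0(\cdot/h_T)$, $\ell=1$ and $\widehat V=\mathcal P(f)$. Lemma 1(i) gives the bound.

In cases (c) and (d), take $f(x)=e^{iux}\zeta(x)$ with $u=\ell/\sqrt T$ and $\zeta$ as in Section 5.4. Set

$$\widehat V=-\frac2{\ell^2}\ln\Big(|\mathcal P(f)|\vee\tfrac12e^{-R\ell^2/2}\Big).$$

We have $|\mathbb Ef(x_T)-\mathbb Ee^{iux_T}|\le\mathbb Q(|x_T|>1/2)\le CT$. Lemma 1(ii) and the Lipschitz property of the truncated logarithm give

$$\|\widehat V-V_0\|_2\le C\big(u^{r-2}+e^{R\ell^2}(T^q+e_T)\big).$$

In case (c), and in case (d) with $\alpha\le5/2-r$, take $\ell=1$. In case (d) with $\alpha>5/2-r$, both $T^q$ and $e_T$ are smaller than $T^{1-r/2}$ by a power of $T$. There we take $\ell=\iota\sqrt L$ with $\iota$ small. ∎
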